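# The Minimax Regret of Group Testing and Label Codes in Multilabel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Label codes replace a multilabel problem with $d$ classes, at most $k$ per instance, by $m\ll d$ binary problems. The guarantees for group testing codes count misclassifications, so they say little when the labels are noisy. We determine, up to logarithmic factors, the best Hamming regret that any code can guarantee from $m$ classifiers of average regret $r$. It is
$$k\sqrt{k\log(ed/k)/m}+k\sqrt r,$$
and group testing with an expander attains it. The first term remains even for nonlinear real-valued encodings with perfect regressors. If the code is random, or fitted to the data distribution, the answer becomes $k^2/m+k\sqrt r$, and group testing is again optimal. A second round of training removes both the first term and the square root: $O(k\log(ed/k))$ classifiers then give regret $O(kr)$ on every distribution. Both of these last bounds are optimal up to constants.

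## 1. Introduction

In multilabel classification (MLC), an instance $x$ carries a label vector $y\in\{0,1\}^d$, which we identify with its support. In tagging and annotation problems $d$ is huge, while $|y|\le k$ for a small $k$. One-vs-all learning trains $d$ binary classifiers. Output codes (Dietterich & Bakiri, 1995) instead learn the $m\ll d$ coordinates of an encoding of $y$ and decode the predictions. Sparse labels have been encoded by compressed sensing (Hsu et al., 2009) and by Bloom filters (Cisse et al., 2013).

Ubaru & Mazumdar (2017) use group testing. Each classifier in their method, MLGT, predicts whether $y$ meets a pool of labels. With $O(k^2\log d)$ pools, $y$ is recovered exactly provided that few classifiers err. Later work fits the pools to the data (Ubaru et al., 2020).

When $x$ does not determine $y$, even optimal classifiers err often. The relevant quantity is then the *regret*, the loss in excess of the Bayes loss. Ubaru & Mazumdar remark that their error bound transfers regret linearly, whereas compressed sensing incurs a square root. Their argument applies when $y$ is a function of $x$, because regret and error then coincide. We ask what group testing guarantees for noisy labels, and whether any other code does better.

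Output codes are known to be inconsistent under noise. For multiclass problems, consistency can be restored with a square-root regret bound (Langford & Beygelzimer, 2005), or with a linear bound by training in several rounds (Beygelzimer et al., 2009). Probabilistic label trees give consistent methods for MLC (Wydmuch et al., 2018). All of these use $\Omega(d)$ binary problems.

Regret bounds for short codes contain an additive term. It depends on the tail of $\mathbb E[y|x]$ in Hsu et al. (2009), and on the coherence of the code in Zhang & Scott (2023). Recent information-theoretic analyses concern multiclass error probabilities under probabilistic noise models (Papageorgiou et al., 2026; Kumoi et al., 2026).

The closest lower bound is that of Nelson et al. (2012). They show that deterministic $(1+\varepsilon)$-approximate $\ell_1/\ell_1$ recovery needs $\Omega(k/\varepsilon^2+k\log(\varepsilon d/k)/\varepsilon)$ measurements. This concerns linear sketches, and so does not cover the Boolean OR.

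**Proposed Approach.** We treat the choice of code as a minimax problem. Let $K=k\log(ed/k)$, and let $r$ be the average regret of the $m$ classifiers. Theorem 1 gives the following picture.

| Scheme | Optimal Hamming regret | Tightness |
|---|---|---|
| One round, code fixed in advance | $k\sqrt{K/m}+k\sqrt r$ | up to logarithms, among all codes |
| One round, code random or fitted | $k^2/m+k\sqrt r$ | up to constants among pooling codes, up to logarithms among all codes |
| Two rounds, $m=O(K)$ | $kr$ | up to constants, for any number of rounds |

Group testing attains all three rows. For large $d$, a fixed code needs about $k^3\log d$ classifiers to reach constant regret, although $O(k^2\log d)$ suffice for exact recovery without noise. We do not close the logarithmic gaps.

The main difficulty is the first lower bound, since the encoding may be an arbitrary function of the label set. We show that a good code approximates all intersection sizes of $k$-sets in low dimension. We then make this approximation additive and bound its dimension by a polynomial argument.

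## 2. Preliminaries

Logarithms are natural, and $c,C$ denote positive absolute constants whose values may change.

**Regret.** Let $\mathcal Y$ be the family of subsets of $[d]$ of size at most $k$. A distribution $P$ of $(X,Y)$ has an arbitrary feature space and $Y\in\mathcal Y$. Labels may be arbitrarily dependent. Put $p_j(x)=\Pr(j\in Y\mid X=x)$, so that $\sum_jp_j\le k$.

The regret of predicting $z$ for a bit that equals 1 with probability $q$ is
$$\psi(1,q)=(1-2q)_+,\qquad \psi(0,q)=(2q-1)_+ .$$
This function is at most 1 and is 2-Lipschitz in $q$. The Hamming regret of a predictor $\hat y$ is $\mathbb E\sum_j\psi(\hat y_j(X),p_j(X))$. The empty prediction has regret at most $k$.

**Definition 1** (Label code). *A code of length $m$ consists of an encoder $g:\mathcal Y\to[0,1]^m$ and a decoder $\{0,1\}^m\to\{0,1\}^d$. The target of classifier $i$ equals 1 with probability $g_i(Y)$. The code is a* pooling code *if $g(y)=A\vee y$ for a binary matrix $A$, that is, if $g_i(y)$ indicates whether $y$ meets the $i$th pool.*

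Write $q_i(x)=\mathbb E[g_i(Y)\mid X=x]$. Classifiers $z_1,\dots,z_m$ have *average regret* $\frac1m\sum_i\mathbb E\,\psi(z_i(X),q_i(X))$. The decoder sees only their outputs.

**Definition 2** (Minimax regret). *Let $R(\mathcal C,P,r)$ be the supremum of the Hamming regret of the code $\mathcal C$ under $P$, over all classifiers of average regret at most $r$. With $\mathcal C$ ranging over codes of length at most $m$, put*
$$R_{\rm fix}(m,r)=\inf_{\mathcal C}\sup_P R(\mathcal C,P,r),\qquad R_{\rm fit}(m,r)=\sup_P\inf_{\mathcal C}R(\mathcal C,P,r).$$

Clearly $R_{\rm fit}\le R_{\rm fix}$.

**Expanders.** We view $A$ as a bipartite graph between labels and pools.

**Definition 3.** *$A$ is an $\varepsilon$-expander of degree $\ell$ if each label lies in $\ell$ pools, and each set $T$ of at most $67k$ labels meets at least $(1-\varepsilon)\ell|T|$ pools.*

**Proposition 1** (see Berinde et al., 2008). *For $0<\varepsilon\le1/8$ there is an $\varepsilon$-expander with degree $\ell\le C\varepsilon^{-1}\log(ed/k)$ and at most $Ck\ell/\varepsilon$ pools.*

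This is the standard random construction. For $d<134k$ the identity matrix suffices. The definition has the following immediate consequence.

> **(E)** If $|T|\le67k$, then any set $F$ of edges leaving $T$ meets at least $|F|-\varepsilon\ell|T|$ pools.

## 3. Noisy MLC via Group Testing

**Training.** As in MLGT, we train one classifier for each row of an expander $A$, with targets $A\vee y$.

**Prediction.** We first form a short list of labels by majority vote.

> **Algorithm 1** (List)
> **Input:** classifier outputs $z_i(x)$.
> Let $V$ be the set of labels with $z_i(x)=1$ on more than $\ell/2$ of their pools.
> **Output:** $L(x)=V$ if $|V|\le64k$, and $L(x)=\emptyset$ otherwise.

The list is used in one of three ways.

> **Algorithm 2** (Prediction)
> **Fixed pools.** Return $L(x)$.
> **Random pools.** Before training, draw a uniformly random map $\pi:[d]\to[B]$ and add its $B$ fibers as pools. Return those $j\in L(x)$ for which the classifier of fiber $\pi(j)$ outputs 1.
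> **Two rounds.** Freeze the first classifiers and sort $L(x)$. For $t=1,\dots,64k$, train a classifier to predict whether the $t$th element of $L(x)$ lies in $y$. The target is 0 if there is no such element. Return the accepted elements.

The list follows noise-resilient group testing (Cheraghchi, 2009). The random pools follow the count-min sketch (Cormode & Muthukrishnan, 2005; Medini et al., 2019), and the second round follows two-stage testing (De Bonis et al., 2005). The second-round classifiers are indexed by list position, so there are only $O(k)$ of them.

## 4. Constructions

Let $A$ be an $\varepsilon$-expander with $\varepsilon\le1/8$. Fix $x$ and suppress it from the notation. Put $\rho_i=\psi(z_i,q_i)$ and $\rho=\sum_i\rho_i$. Note that $q_i\ge p_j$ whenever pool $i$ contains $j$.

**Lemma 1.** *There is a set $H$ of fewer than $32k$ labels, not depending on the classifiers, such that*
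$$|L\setminus H|\le16\rho/\ell,\qquad \sum_{j\notin L}\psi(0,p_j)\le3\rho/\ell .$$
*Moreover, $|V|>64k$ implies $\rho/\ell\ge2k$.*

*Proof.* Call a pool *heavy* if $q_i>1/4$. Since $\sum_iq_i\le k\ell$, at most $4k\ell$ pools are heavy. Let $H$ consist of the labels with more than $\ell/4$ heavy pools. By (E), any $32k$ such labels would meet more than $4k\ell$ heavy pools. Hence $|H|<32k$.

Each label in $V\setminus H$ has more than $\ell/4$ pools with $z_i=1$ and $q_i\le1/4$. Each such pool has $\rho_i\ge1/2$. By (E), every $T\subseteq V\setminus H$ with $|T|\le67k$ therefore satisfies $\rho\ge\ell|T|/16$. This proves the first inequality. Taking $|T|=32k$ proves the last statement, which also gives the second inequality when $|V|>64k$.

Now suppose $L=V$. For $t\ge0$ let $T_t=\{j\notin L:2p_j-1>t\}$, a set of fewer than $2k$ labels. Each has at least $\ell/2$ pools with $z_i=0$, and those pools have $\rho_i>t$. By (E), at least $\frac38\ell|T_t|$ pools have $\rho_i>t$. Integrating over $t$ proves the second inequality. ∎

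### 4.1. Fixed pools

**Proposition 2.** *The regret of $\hat y=L$ at $x$ is at most $2\rho/\ell+670\varepsilon k$. Consequently,*
$$R_{\rm fix}(m,r)\le C\big(k\sqrt{K/m}+k\sqrt r\big).$$

*Proof.* If $|V|>64k$, the regret is at most $k$ and Lemma 1 applies. Otherwise put $\gamma_j=\psi(\hat y_j,p_j)$ and $T=\{j:\gamma_j>0\}$. Then $|T|\le66k$.

For an edge $(j,i)$ leaving $T$, the difference $q_i-p_j$ is at most the probability that pool $i$ contains a second member of $T\cup Y$. By expansion, at most $2\varepsilon\ell\cdot67k$ edges from $T\cup Y$ enter pools containing two or more of its members. Thus
$$\sum_{(j,i):\,j\in T}(q_i-p_j)\le134\varepsilon\ell k .$$

Let $F$ consist of the edges $(j,i)$ with $j\in T$ and $z_i=\hat y_j$. Each $j\in T$ has at least $\ell/2$ of them, and on each of them $\gamma_j\le\rho_i+2(q_i-p_j)$. Keep one edge of $F$ for each pool that $F$ meets. By (E), this discards at most $67\varepsilon\ell k$ edges. Hence
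$$\frac\ell2\sum_{j\in T}\gamma_j\le\rho+268\varepsilon\ell k+67\varepsilon\ell k,$$
which is the first claim.

For the matrix of Proposition 1, $\mathbb E\rho/\ell\le Ckr/\varepsilon$, and the length is $O(K/\varepsilon^2)$. Take $\varepsilon=\max\{C\sqrt{K/m},\sqrt r\}$. If this exceeds $1/8$, use the empty prediction instead. ∎

### 4.2. Random pools

**Proposition 3.** *For $m\ge CK$ and $0\le r\le1$, there is a random pooling code $\mathcal C$ of length at most $m$ such that every $P$ satisfies*
$$\mathbb E_{\mathcal C}\,R(\mathcal C,P,r)\le C\big(k^2/m+k\sqrt r\big).$$

*Proof.* Take $\varepsilon=1/8$. Let $q'_b$ and $\rho'_b$ be the probability and the regret of fiber $b$, and put $\rho'=\sum_b\rho'_b$. A label $j\in L\cap H$ has regret at most $\rho'_{\pi(j)}+2(q'_{\pi(j)}-p_j)$. Use this bound for labels that are alone in their fiber among $H$, and the bound 1 for the other members of $L$. By Lemma 1, the regret at $x$ is at most $19\rho/\ell+\rho'+\xi$, where
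$$\xi=\#\{j\in H:\pi(j)\in\pi(H\setminus\{j\})\}+2\sum_{j\in H}(q'_{\pi(j)}-p_j).$$
The quantity $\xi$ does not depend on the classifiers, and $\mathbb E_\pi\xi\le(|H|^2+2k|H|)/B\le Ck^2/B$.

Let $B\le m/2$. Repeat each of the two groups of pools so that it occupies between $m/4$ and $m/2$ rows. The repeated expander is an expander of degree $\ell\ge cm/k$, so $\mathbb E\rho/\ell\le Ckr$. Decide each fiber by a majority of its copies. The regret of this majority is at most twice the average regret of the copies, so $\mathbb E\rho'\le8Br$.

The total is $O(kr+Br+k^2/B)$. Take $B=\min\{\lfloor m/2\rfloor,\lceil k/\sqrt r\rceil\}$. ∎

### 4.3. Two rounds

**Proposition 4.** *The two-round scheme with $\varepsilon=1/8$ uses $O(K)$ classifiers. If each round has average regret at most $r$, its Hamming regret is at most $Ckr$.*

*Proof.* Given $x$, the second-round target for a listed label $j$ equals 1 with probability exactly $p_j$. The regret on listed labels is thus at most the total regret of the second round, whose expectation is at most $64kr$. By Lemma 1, the unlisted labels contribute at most $3\,\mathbb E\rho/\ell\le Ckr$. ∎

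## 5. Error Analysis

We now show that these constructions are essentially optimal. In a *multi-round scheme*, a binary target may depend on $y$ and on the outputs at $x$ of earlier classifiers. The prediction is a function of all the outputs.

**Theorem 1.** *Let $CK\le m\le cd/\log(ed/k)$ and $0\le r\le1$. Terms involving $r$ are read as zero at $r=0$.*

*(a) For fixed codes,*
$$c\left(\frac{k\sqrt{K/m}}{\log^{5/2}m}+\frac{k\sqrt r}{\log(2/r)}\right)\le R_{\rm fix}(m,r)\le C\left(k\sqrt{K/m}+k\sqrt r\right).$$

*(b) For fitted codes,*
$$c\left(\frac{k^2}{m\log(2m/k)}+\frac{k\sqrt r}{\log(2/r)}\right)\le R_{\rm fit}(m,r)\le C\left(\frac{k^2}m+k\sqrt r\right).$$
*The same bounds hold for random codes drawn independently of $P$. Among pooling codes, the order is exactly $k^2/m+k\sqrt r$.*

*(c) For all $k\le d$, two rounds and $O(K)$ classifiers give regret $O(kr)$. No multi-round scheme guarantees regret below $kr/2$. Any scheme that guarantees zero regret at $r=0$ needs $\Omega(K)$ classifiers.*

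### 5.1. Fixed codes

The following bound holds even if the decoder receives the exact conditional mean of the encoding. It therefore covers compressed sensing and every fixed nonlinear embedding learned by regression.

**Theorem 2.** *Let $n=\lfloor d/k\rfloor\ge2\cdot10^6(1+m/k)$, and let $g:\mathcal Y\to\mathbb R^m$ be any map. Suppose that a decoder receiving $\mathbb E_\mu g(Y)$ has Hamming regret at most $R$ for every distribution $\mu$ on $\mathcal Y$. Then*
$$R\ge\frac{ck}{\log^2(2m)\sqrt{\beta\log(2\beta)}},\qquad\text{where }\beta=1+\frac m{k\log n}.$$

The proof is in the supplementary material.

### 5.2. Fitted codes

Each of the next three propositions uses a single distribution that is hard for all the codes concerned. They therefore apply to both fitted and random codes. A *block* is a set of $k$ labels, and distinct blocks are disjoint.

**Proposition 5** (Pooling codes). *Let $k\le m\le d/3$ and $0\le r\le1$. There is a $P$ such that $R(\mathcal C,P,r)\ge(k^2/m+k\sqrt r)/120$ for every pooling code $\mathcal C$ of length at most $m$.*

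*Proof.* Take $N=\min\{\lceil2m/k\rceil,\lceil2/\sqrt r\rceil\}\ge2$ blocks, and put $\delta=1/(10N)$. The feature consists of a uniform block $J$ and independent uniform signs $\sigma_j$ for $j\in J$. Given the feature:

- With probability $3/4$, $Y$ is a subset of $J$ containing each $j$ independently with probability $\frac23(1+2\sigma_j\delta)$.
- With probability $1/4$, $Y$ is a uniformly chosen other block.

Thus $p_j=\frac12+\sigma_j\delta$ for $j\in J$.

Call a pool a *singleton* if it contains exactly one label from the $N$ blocks. A pool meeting both $J$ and another block has $q_i\ge\frac12-\delta+\frac1{4N}>\frac12$. A pool containing two labels of $J$ has $q_i\ge\frac34(1-0.4^2)>\frac12$. A pool missing $J$ has $q_i\le\frac14$. So only singletons have Bayes outputs that depend on $\sigma$.

A label $j\in J$ whose prediction ignores $\sigma_j$ has expected regret $\delta$. If $N=\lceil2m/k\rceil$, at least half of the $Nk$ labels have no singleton. The Bayes classifiers then give regret at least $k\delta/2$.

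Otherwise, let the classifier of each singleton report whether its label lies in $J$, and let the other classifiers be Bayes. Each has regret at most $2\delta/N\le r$. No output depends on $\sigma$, so the Hamming regret is at least $k\delta$.

In both cases the regret is at least $k/(20N)$, and $N\le3\min\{m/k,1/\sqrt r\}$. ∎

**Proposition 6** (All codes, exact classifiers). *Let $Nk\le d$ and $m\log(N+1)+1\le Nk/8$. There is a $P$ such that $R(\mathcal C,P,0)\ge k/(16N)$ for every code of length at most $m$.*

*Proof.* Take $N$ blocks and put $\delta=1/(2N)$. The feature consists of a uniform block $J$ and a tuple $S=(S_1,\dots,S_N)$ of independent uniform subsets, one from each block. The label set equals each $S_t$ with probability $\delta$, equals $J$ with probability $(1-\delta)/2$, and is empty otherwise. For $j\in J$ we have $p_j=(1\pm\delta)/2$, with the plus sign exactly when $j\in S_J$.

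We can write $q_i=Z_i(S)+\theta_{i,J}$, where $\theta_{i,J}$ does not depend on $S$. Use the Bayes classifiers $z_i=\mathbf 1[q_i>1/2]$. For each $i$, the outputs for all $N$ choices of $J$ are determined by comparing $Z_i(S)$ with $N$ fixed thresholds. They form at most $N+1$ patterns.

For each $J$, restrict the resulting prediction to $J$. Concatenating these gives an estimate $\hat S\in\{0,1\}^{Nk}$ of $S$ that takes at most $(N+1)^m$ values. By Hoeffding's inequality and a union bound, $\hat S$ is within Hamming distance $Nk/4$ of $S$ with probability at most $(N+1)^me^{-Nk/8}\le1/2$. The expected distance is thus at least $Nk/8$. The regret is at least $\delta/N$ times this. ∎

**Proposition 7** (All codes, any length). *Let $4\le N\le d/k-1$ and $h=\sum_{t=1}^N1/t$. There is a $P$ such that $R(\mathcal C,P,18h^2/N^2)\ge k/N$ for every code.*

*Proof.* Put $\delta=1/N$. The feature consists of a uniform ordering $G_0,\dots,G_N$ of $N+1$ blocks, uniform $\xi_1,\dots,\xi_N\in[0,1]$, and a uniform sign $\sigma$, all independent. The label set equals $G_0$ with probability $\frac12+\sigma\delta$, equals $G_t$ with probability $\xi_t/(4th)$ for $t\ge1$, and is empty otherwise.

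Let $q_i^0$ be the value of $q_i$ with $\sigma$ replaced by 0, and use $z_i=\mathbf 1[q_i^0>1/2]$. These outputs ignore $\sigma$, so the Hamming regret is at least $k\delta$.

Fix $i$ and put $\Delta_t=|g_i(G_t)-g_i(\emptyset)|$. The conditional regret of $z_i$ is at most $2\delta$. It vanishes unless $\Delta_0>0$ and $|q_i^0-\frac12|\le\delta\Delta_0$.

Let $\tau$ be the first $t\ge1$ with $\Delta_t\ge\Delta_0$, or $\infty$ if there is none. By exchangeability, $\Pr(\tau>t)\le1/(t+1)$ for $0\le t\le N$. Hence $\mathbb E[\tau\mathbf 1_{\tau\le N}]\le h$.

Condition on an ordering with $\Delta_0>0$ and $\tau\le N$, and on every $\xi_t$ except $\xi_\tau$. Then $q_i^0$ is uniform on an interval of length at least $\Delta_0/(4\tau h)$. It lies within $\delta\Delta_0$ of $1/2$ with probability at most $8\delta\tau h$. The regret of $z_i$ is therefore at most
$$2\delta\Big(\frac1{N+1}+8\delta h^2\Big)\le\frac{18h^2}{N^2}.\qquad∎$$

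### 5.3. Proof of Theorem 1

The upper bounds are Propositions 2–4.

For (b), apply Proposition 6 with $N=\lceil C(m/k)\log(2m/k)\rceil$. The assumed range of $m$ ensures $Nk\le d$, and we obtain the first term. For $r>0$, apply Proposition 7 with $N=\lceil C\log(2/r)/\sqrt r\rceil$ to obtain the second. If this $N$ exceeds $d/k-1$, the second term is $O(k^2/d)$ and is absorbed by the first. The claim on pooling codes follows from Propositions 3 and 5.

For (a), Bayes outputs are a function of $\mathbb E[g(Y)|x]$. So Theorem 2 applies, with a one-point feature space and $\beta=O(m/K)$, and gives the first term. The second follows from $R_{\rm fix}\ge R_{\rm fit}$.

For (c), take a one-point feature space. Let $Y$ be a fixed block with probability $(1\pm r)/2$, and empty otherwise. In each round, use the outputs that would be Bayes optimal if this probability were $1/2$. They have regret at most $r$ under both distributions. The prediction is the same under both, so the two Hamming regrets sum to at least $kr$.

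Finally, zero regret on deterministic labels requires every $y\in\mathcal Y$ to be a possible prediction. Hence $2^m\ge|\mathcal Y|\ge\max\{2^k,(d/k)^k\}$, and $m=\Omega(K)$. ∎

## References

Alon, N. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.

Berinde, R., Gilbert, A., Indyk, P., Karloff, H., and Strauss, M. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.

Beygelzimer, A., Langford, J., and Ravikumar, P. Error-correcting tournaments. *ALT*, 2009.

Cheraghchi, M. Noise-resilient group testing: limitations and constructions. *FCT*, 2009.

Cisse, M., Usunier, N., Artieres, T., and Gallinari, P. Robust Bloom filters for large multilabel classification tasks. *NIPS*, 2013.

Cormode, G. and Muthukrishnan, S. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.

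De Bonis, A., Gąsieniec, L., and Vaccaro, U. Optimal two-stage algorithms for group testing problems. *SIAM J. Computing*, 2005.

Dietterich, T. and Bakiri, G. Solving multiclass learning problems via error-correcting output codes. *JAIR*, 1995.

Hsu, D., Kakade, S., Langford, J., and Zhang, T. Multi-label prediction via compressed sensing. *NIPS*, 2009.

Kumoi, G., Yagi, H., Kobayashi, M., and Hirasawa, S. The reliability function of error-correcting output codes with noisy binary classifiers. arXiv:2611.33068, 2026.

Langford, J. and Beygelzimer, A. Sensitive error correcting output codes. *COLT*, 2005.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Medini, T., Huang, Q., Wang, Y., Mohan, V., and Shrivastava, A. Extreme classification in log memory using count-min sketch. *NeurIPS*, 2019.

Nelson, J., Nguyễn, H., and Woodruff, D. On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725, 2012.

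O'Donnell, R. *Analysis of Boolean Functions*. Cambridge, 2014.

Papageorgiou, I., Nomula, S., Ganesh, A., Jaggi, S., and Parag, P. Fundamental limits of distributed multiclass classification from simple binary decisions. arXiv:2607.19334, 2026.

Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.

Ubaru, S. and Mazumdar, A. Multilabel classification with group testing and codes. *ICML*, 2017.

Ubaru, S., Dash, S., Mazumdar, A., and Gunluk, O. Multilabel classification by hierarchical partitioning and data-dependent grouping. *NeurIPS*, 2020.

Wydmuch, M., Jasinska, K., Kuznetsov, M., Busa-Fekete, R., and Dembczyński, K. A no-regret generalization of hierarchical softmax to extreme multi-label classification. *NeurIPS*, 2018.

Zhang, J. and Scott, C. Label embedding via low-coherence matrices. arXiv:2305.19470, 2023.

# Supplementary Material

## A. Proof of Theorem 2

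We may assume $R>0$. Use $kn$ of the labels, named $(a,j)\in[k]\times[n]$. Identify $y\in\Omega=[n]^k$ with the label set $\{(a,y_a):a\in[k]\}$. For $v\in\Omega$ put
$$\mathbf 1_v(a,j)=\mathbf 1[j=v_a],\qquad M_v(y)=\sum_a\mathbf 1_v(a,y_a)=|v\cap y| .$$
Let $\mathcal V$ be the space of functions on $\Omega$ spanned by $1,g_1,\dots,g_m$. Unless stated otherwise, random elements of $\Omega$ and random sign vectors $\sigma\in\{\pm1\}^k$ are uniform and independent.

### A.1. From regret to intersection sizes

**Lemma 2.** *For each $v\in\Omega$ there is $f_v\in\mathcal V$ with $\|f_v-M_v\|_\infty\le2R$.*

*Proof.* By linear programming duality, and because $1\in\mathcal V$, the distance from $M_v$ to $\mathcal V$ equals $\frac12(\mathbb E_{\nu^+}M_v-\mathbb E_{\nu^-}M_v)$ for some distributions $\nu^\pm$ on $\Omega$ with $\mathbb E_{\nu^+}g=\mathbb E_{\nu^-}g$. Writing $p_a^\pm=\nu^\pm(y_a=v_a)$, the distance is $\frac12\sum_a(p_a^+-p_a^-)$.

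Let $\lambda$ be the law of a subset of $v$ that contains each $(a,v_a)$ independently with probability $1-(p_a^++p_a^-)/2$. Under $\mu^\pm=(\lambda+\nu^\pm)/2$, the label $(a,v_a)$ has probability $\frac12\pm\frac14(p_a^+-p_a^-)$. The decoder receives the same input under $\mu^+$ and $\mu^-$. Its two regrets therefore sum to at least $\frac12\sum_a|p_a^+-p_a^-|$, and this sum is at most $2R$. ∎

### A.2. Removing the nonlinearity

For $f:\Omega\to\mathbb R$ put $(\Lambda f)(a,j)=\mathbb E[f(y)\mid y_a=j]-\mathbb Ef$. Define
$$u_v=\Lambda(f_v-M_v)=\Lambda f_v-\mathbf 1_v+1/n .$$
Each $u_v(a,\cdot)$ has mean zero, and $\dim\Lambda\mathcal V\le m$. The next proof adapts Pisier's bound on the Rademacher projection (see Pisier, 1989).

**Lemma 3.** *Let $D=\lceil\log_2(2m)\rceil$ and $W=16D^2R$. Then $\mathbb E_y\max_v\big|\sum_au_v(a,y_a)\big|\le W$.*

*Proof.* We use the orthogonal Efron–Stein decomposition $f=\sum_{t=0}^kf^{(t)}$ by degree (O'Donnell, 2014, Chapter 8). It satisfies $f^{(1)}(y)=\sum_a(\Lambda f)(a,y_a)$. For $\theta\in[0,1]$, the sum $\sum_t\theta^tf^{(t)}(y)$ is the expectation of $f$ after each coordinate of $y$ is resampled with probability $1-\theta$.

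Let $e_v=f_v-M_v$. For $t\ge2$ we have $e_v^{(t)}=f_v^{(t)}$. As $v$ varies, these functions lie in a space of dimension at most $m$, and each has $L_2$ norm at most $2R$. If $(\phi_i)$ is an orthonormal basis of this space, Cauchy–Schwarz gives $\max_v|e_v^{(t)}(y)|\le2R(\sum_i\phi_i(y)^2)^{1/2}$. Hence
$$\zeta(y)=\sum_{t>D}2^{-t}\max_v|e_v^{(t)}(y)|\quad\text{satisfies}\quad\mathbb E\zeta\le2R\sqrt m\,2^{-D}\le2R .$$

The polynomial $\theta\mapsto\sum_{t\le D}\theta^te_v^{(t)}(y)$ is bounded in absolute value by $2R+\zeta(y)$ on $[0,\frac12]$. By Markov's polynomial inequality, the derivative of a polynomial of degree at most $D$ on this interval is at most $4D^2$ times its supremum norm. At $\theta=0$ this gives $|e_v^{(1)}(y)|\le4D^2(2R+\zeta(y))$. Maximize over $v$ and take expectations. ∎

### A.3. Controlling each coordinate

Lemma 3 bounds a sum with cancellations. We now bound the sum of absolute values on a large subfamily. We first need a volumetric form of Sudakov minoration.

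**Lemma 4.** *Let $U\subset\mathbb R^k$ be finite, with $\mathbb E_\sigma\max_{u\in U}\langle\sigma,u\rangle\le\omega$ and $\omega>0$. Then $U$ is covered by at most $(2e)^k$ balls of $\ell_\infty$-radius $2\omega/k$ centered in $U$.*

*Proof.* Let $E=\operatorname{conv}U+[-\omega/k,\omega/k]^k$, and let $E^*$ be the Minkowski average of its $2^k$ coordinate reflections. In every sign direction, the support function of $E^*$ is at most $2\omega$. So $E^*$ lies in the $\ell_1$ ball of radius $2\omega$. The Brunn–Minkowski inequality gives $\operatorname{vol}E\le\operatorname{vol}E^*\le(4\omega)^k/k!$.

Take a maximal subset of $U$ with pairwise $\ell_\infty$-distances greater than $2\omega/k$. The cubes of side $2\omega/k$ around its points are disjoint and lie in $E$. It therefore has at most $(2k)^k/k!\le(2e)^k$ points, and by maximality it gives the cover. ∎

**Lemma 5.** *There are $\mathcal F\subseteq\Omega$ with $|\mathcal F|\ge(n/11)^k$ and $v^0\in\Omega$ such that*
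$$\sum_a|u_v(a,y_a)-u_{v^0}(a,y_a)|\le40W\qquad\text{for all }v,y\in\mathcal F.$$

*Proof.* Put $\omega(y)=\mathbb E_\sigma\max_v\sum_a\sigma_au_v(a,y_a)\ge0$. For fixed $\sigma$, split this sum according to the sign of $\sigma_a$. Up to sign, each part is a conditional expectation of $\sum_au_v(a,y_a)$. Jensen's inequality and Lemma 3 give $\mathbb E\omega\le2W$.

Define
$$d_y(v,v')=\sum_a|u_v(a,y_a)-u_{v'}(a,y_a)|,\qquad \Gamma(y,y')=\max_{v,v'}\big(d_y(v,v')-d_{y'}(v,v')\big)\ge0.$$
The contraction principle (Ledoux & Talagrand, 1991, Chapter 4) states that every finite $T\subset\mathbb R^k$ satisfies $\mathbb E_\sigma\max_{t\in T}\sum_a\sigma_a|t_a|\le\mathbb E_\sigma\max_{t\in T}\sum_a\sigma_at_a$. Swapping $y_a$ and $y'_a$ at random, and then applying this principle, gives
$$\mathbb E\Gamma\le2\,\mathbb E_{y,\sigma}\max_{v,v'}\sum_a\sigma_a|u_v(a,y_a)-u_{v'}(a,y_a)|\le4\,\mathbb E\omega\le8W .$$

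We can thus fix $y'$ with $\mathbb E_y\Gamma(y,y')+4\omega(y')\le16W$. Then $\omega(y')\le4W$, and $G=\{y:\Gamma(y,y')\le32W\}$ contains at least half of $\Omega$.

Apply Lemma 4, with $\omega=4W$, to the vectors $(u_v(a,y'_a))_a$ for $v\in G$. This gives $v^0$ and a set $\mathcal F\subseteq G$ with
$$|\mathcal F|\ge\frac{n^k}{2(2e)^k}\ge(n/11)^k,\qquad d_{y'}(v,v^0)\le8W\quad(v\in\mathcal F).$$
For $v,y\in\mathcal F$ we conclude that $d_y(v,v^0)\le8W+\Gamma(y,y')\le40W$. ∎

Put $h_v=\mathbf 1_v+u_v-u_{v^0}$ and $\delta=40W/k$. All the $h_v$ lie in one translate of $\Lambda\mathcal V$, an affine space of dimension at most $m$. By Lemma 5,
$$\sum_a\big|h_v(a,y_a)-\mathbf 1[v_a=y_a]\big|\le\delta k\qquad(v,y\in\mathcal F).\tag{1}$$

### A.4. A rank bound

The next argument is a $k$-fold version of Alon's (2009) bound for perturbed identity matrices.

**Lemma 6.** *Every integer $\alpha\ge1$ satisfies*
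$$n^{-1/\alpha}+\delta^2\ge\frac{10^{-6}}{1+m/(k\alpha)}.$$

*Proof.* We may assume $\delta\le1/4$. Put $\kappa=\lceil k/2\rceil$. By (1) with $y=v$, each $v\in\mathcal F$ has at least $\kappa$ coordinates with $h_v(a,v_a)\ge1/2$. Some set $I$ of $\kappa$ coordinates has this property for at least a $2^{-k}$ fraction of $\mathcal F$. Among these $v$, keep one for each restriction $v|_I$. The resulting family $\mathcal F'$ has size
$$N\ge(n/11)^k\,2^{-k}\,n^{-(k-\kappa)}\ge(n/484)^\kappa .$$

Consider the $N\times N$ matrix
$$Q_{v,y}=\prod_{a\in I}h_v(a,y_a)^\alpha\qquad(v,y\in\mathcal F').$$
Each column is a polynomial of degree at most $\kappa\alpha$ in the affine coordinates of $h_v$, of which there are at most $m$. Therefore
$$\operatorname{rank}Q\le\binom{m+\kappa\alpha}{\kappa\alpha}\le\Big(e\Big(1+\frac m{\kappa\alpha}\Big)\Big)^{\kappa\alpha}.\tag{2}$$

We now bound the rank from below. By the choice of $I$, we have $\operatorname{tr}Q\ge N2^{-\kappa\alpha}$.

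Fix $v,y$, and let $\eta_a$ be the $a$th summand in (1). If $v_a=y_a$, then $|h_v(a,y_a)|\le1+\eta_a\le e^{\eta_a/\delta}$. Otherwise $|h_v(a,y_a)|=\eta_a\le\delta e^{\eta_a/\delta}$. Since $\sum_a\eta_a/\delta\le k\le2\kappa$, it follows that
$$Q_{v,y}^2\le e^{4\kappa\alpha}\delta^{2\alpha t},$$
where $t$ is the number of coordinates of $I$ on which $v$ and $y$ differ. The restrictions $y|_I$ are distinct, so summing gives $\|Q\|_F^2\le Ne^{4\kappa\alpha}(1+n\delta^{2\alpha})^\kappa$. Hence
$$\operatorname{rank}Q\ge\frac{(\operatorname{tr}Q)^2}{\|Q\|_F^2}\ge(4e^4)^{-\kappa\alpha}\big(484(n^{-1}+\delta^{2\alpha})\big)^{-\kappa}.\tag{3}$$

Compare (2) with (3) and take $\kappa\alpha$-th roots. This gives
$$n^{-1/\alpha}+\delta^2\ge(n^{-1}+\delta^{2\alpha})^{1/\alpha}\ge\frac1{8\cdot484\,e^5\,(1+m/(k\alpha))},$$
and $8\cdot484\,e^5<10^6$. ∎

### A.5. Completing the proof

Let $C_1=2\cdot10^6$. Take the largest integer $\alpha\ge1$ with $n^{1/\alpha}\ge C_1(1+m/(k\alpha))$. It exists because $\alpha=1$ qualifies by hypothesis and $n^{1/\alpha}\to1$. Put $s=1+m/(k\alpha)$. Lemma 6 gives $\delta^2\ge1/(C_1s)$.

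Since $\alpha+1$ does not qualify, $\log n\le2\alpha\log(C_1s)$. Thus
$$s\le1+\frac{2m}{k\log n}\log(C_1s)\le2\beta\log(C_1s),$$
which implies $s\le C\beta\log(2\beta)$. Finally $\delta=640D^2R/k$, so
$$R\ge\frac{ck}{D^2\sqrt{\beta\log(2\beta)}} .$$
Since $D=O(\log(2m))$, this proves Theorem 2. ∎
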